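# A Short Proof of Nominal Coverage for Deeply-Debiased Off-Policy Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Wan, Chernozhukov and Song (2021) constructed a confidence interval (CI) for a policy's value that attains nominal coverage even when its nuisance functions are learned at slow polynomial rates. Their proof rests on the theory of U-statistics of mixing sequences. In this paper, we derive the same guarantee from a matrix identity, a variance bound for ordinary sums and the martingale central limit theorem. The argument also gives their robustness and efficiency theorems, the latter with a necessary correction to its centering.

## 1 Introduction

Off-policy evaluation (OPE) uses trajectories logged under one policy to estimate the value of another. The double reinforcement learning (DRL) estimator of Kallus and Uehara (2019) supports a Wald-type CI when the product of two nuisance errors is $o_p(N^{-1/2})$, where $N$ is the number of observed transitions.

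Shi et al. (2021) relaxed this requirement by debiasing the Q-estimator $m-1$ times with a third nuisance function, a conditional density ratio. Suppose the Q-function, the conditional ratio and the marginalized ratio are learned at rates $N^{-\alpha_1}$, $N^{-\alpha_2}$ and $N^{-\alpha_3}$. Their main result, Theorem 3, states that the resulting CI has nominal asymptotic coverage once
$$\alpha_1+(m-1)\alpha_2+\alpha_3>1/2. \tag{1}$$

Their estimator is essentially a U-statistic of order $m$, with dependent observations and an estimated kernel. We ask: *can its coverage be established without any limit theory for such statistics?* We show that it can.

**Overview of Related Work.** The only earlier proof we know is that of Shi et al. (2021). It applies the central limit theorem of Denker and Keller (1983) to an oracle U-statistic. It then compares the estimated and oracle statistics order by order, using Berbee's coupling lemma to handle dependence. Two of its observations reappear here: each debiasing step multiplies the bias by a nuisance error, and the temporal-difference errors are martingale differences.

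Chernozhukov and Shi (2026) extend deep debiasing to nonlinear regression functionals with independent data, using the Hoeffding decomposition. Biases that contain powers of the error in an inverse matrix are familiar from higher-order influence functions (Robins et al., 2008; Mukherjee et al., 2017). In that setting, Liu et al. (2026) remove sample splitting by graph counting, with a dimension that may grow.

Our linear algebra is classical. Up to scaling, the conditional ratio is the successor matrix of Dayan (1993), and its inverse is the matrix of least-squares temporal-difference learning (Bradtke and Barto, 1996). Correcting residuals with an approximate inverse is preconditioned Richardson iteration (Saad, 2003), which Rakhsha et al. (2022) apply to policy evaluation. The idea that finitely many such steps can repair a slow initial estimator comes from the literature on $k$-step estimators (Robinson, 1988).

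**Advances of the Proposed Proof.** We observe that the hypotheses of Shi et al. already force the conditional ratio to be a finite matrix. The nuisance estimators can therefore be factored out of every sum over the data. The resulting proof is:

- **elementary**, as it needs no Hoeffding decomposition, coupling or blocking. Mixing is used once, to bound the variance of a sum. See Lemma 2.
- **unified**, as one expansion gives all three theorems, for every order and in both asymptotic regimes. See Lemma 4.
- **more general**, as coverage is obtained whether or not the nuisance functions are learned on separate data. See Theorem 3.

## 2 Preliminaries

We recall the model, the estimator and the conditions of Shi et al. (2021), and then note two points in their statements that need care.

### 2.1 Off-Policy Evaluation

The data are $n$ i.i.d. trajectories of $T$ transitions each, drawn from a discrete Markov decision process $\{(S_t,A_t,R_t)\}_{t\ge0}$. Write $X_t=(A_t,S_t)$. Given $X_t$ and the history before time $t$, the state $S_{t+1}$ has law $p(\cdot\,;X_t)$ and the reward $R_t$ has mean $r(X_t)$. Let $p_\infty$ be the stationary law of $X_t$.

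Set $N=nT$. We list the transitions as $O_j=(X_j,R_j,S_j')$, $1\le j\le N$, trajectory by trajectory and in time order. All limits are taken as $N\to\infty$, so either $n$ or $T$ may stay bounded.

Fix a target policy $\pi$, a reference distribution $\mathbb G$ and a discount factor $\gamma\in(0,1)$. Put
$$P(x,(a,s))=p(s;x)\pi(a|s),\qquad \nu(a,s)=\mathbb G(s)\pi(a|s),\qquad f(\pi,s)=\sum_a\pi(a|s)f(a,s).$$
The Q-function is $Q^\pi=\sum_{t\ge0}\gamma^tP^tr$, and the target value is $\eta^\pi=\nu Q^\pi$. The conditional and marginalized density ratios are
$$\tau^\pi(x_0,x)=\frac{(1-\gamma)\sum_{t\ge0}\gamma^tP^t(x_0,x)}{p_\infty(x)},\qquad \omega^\pi(x)=\sum_{x_0}\nu(x_0)\tau^\pi(x_0,x). \tag{2}$$
We place the initial pair $x_0$ first, so that it indexes rows.

Let $\delta_j(Q)=R_j+\gamma Q(\pi,S_j')-Q(X_j)$ be the temporal-difference error, and set
$$\zeta_j=\frac{\omega^\pi(X_j)\,\delta_j(Q^\pi)}{1-\gamma},\qquad \sigma^2=\mathbb E\zeta_j^2.$$
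Kallus and Uehara (2019) identified $\sigma^2$ as the semiparametric efficiency bound.

### 2.2 The Deeply-Debiased Estimator

Fix an order $m\ge1$. Independently of the data, the trajectories are divided into a fixed number $K$ of nonempty folds. Let $F_k$ index the $N_k\ge m-1$ transitions in fold $k$. Given nuisance estimators $\widehat Q_k,\widehat\tau_k,\widehat\omega_k$, define for $j\in F_k$
$$\mathcal D_jQ=Q+\frac{\widehat\tau_k(\cdot,X_j)\,\delta_j(Q)}{1-\gamma},\qquad \psi_j(Q)=\nu Q+\frac{\widehat\omega_k(X_j)\,\delta_j(Q)}{1-\gamma}.$$
Shi et al. learn the nuisance estimators outside fold $k$. We assume this only where we say so.

The debiased Q-estimator is
$$\widehat Q_k^{(m)}=\frac1{|\mathcal J_k|}\sum_{(j_1,\dots,j_{m-1})\in\mathcal J_k}\mathcal D_{j_1}\cdots\mathcal D_{j_{m-1}}\widehat Q_k,$$
with $\widehat Q_k^{(1)}=\widehat Q_k$. The set $\mathcal J_k$ consists of the tuples of distinct indices in $F_k$, taken either in all orders or in one fixed order. Since $\binom{N_k}{q}\ge(N_k/q)^q$, both conventions satisfy
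$$|\mathcal J_k|\ge cN_k^{m-1} \tag{3}$$
for a constant $c>0$.

Write $\psi_j^{(m)}=\psi_j(\widehat Q_k^{(m)})$ for $j\in F_k$, and let $\widehat\eta_k$ be the average of these values over $F_k$. Let $\widehat\eta$ and $\widehat\sigma^2$ be the sample mean and variance of all $N$ values. The CI is $\widehat\eta\pm z_{\alpha/2}\widehat\sigma/\sqrt N$, where $z_{\alpha/2}$ is the upper $\alpha/2$ standard normal quantile.

The conditions are those of Shi et al., with all their boundedness requirements collected in (A3).

**(A1)** The process $\{(S_t,A_t,R_t)\}$ is strictly stationary, and its mixing coefficients $\beta(h)$ decay exponentially. Here $\beta(h)$ is the supremum over $t$ of the total variation distance between the joint law of the segments $[0,t]$ and $[t+h,\infty)$ and the product of their laws.

**(A2)** For each $k$, the root mean squared errors of $\widehat Q_k$, $\widehat\tau_k$ and $\widehat\omega_k$ are $O(N^{-\alpha_1})$, $O(N^{-\alpha_2})$ and $O(N^{-\alpha_3})$, with $\alpha_1,\alpha_2,\alpha_3>0$. The mean is over the data and over arguments drawn independently from $p_\infty$.

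**(A3)** The rewards, $\tau^\pi$, $\omega^\pi$ and all nuisance estimators are almost surely bounded in absolute value by a constant $M$.

### 2.3 Two Caveats on the Original Statements

First, the coverage theorem tacitly requires $\sigma>0$.

Second, Theorem 2 of Shi et al. centers $\widehat\eta$ at its unconditional mean. Their proof works with means conditional on the nuisance estimators and then passes to the unconditional mean. That passage can fail under (A1)–(A3), and so can the printed conclusion. We prove the conditionally centered statement. The coverage theorem is unaffected.

Appendix B gives an example for each point.

## 3 Debiasing as a Linear Iteration

### 3.1 An Overview of the Proof

**Step 1. Matrix Form.** We write $\mathcal D_j$ and $\psi_j$ as affine maps on a finite-dimensional space.

**Step 2. Debias Iteration.** Summing over one index at a time, we show that $\widehat Q_k^{(m)}$ is within $O_p(N_k^{-1/2})$ of a noiseless linear iteration.

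**Step 3. Expansion of the Value.** We deduce that $\widehat\eta-\eta^\pi$ is a martingale average, plus a product of $m+1$ nuisance errors, plus a negligible remainder.

The proofs are in Appendix A. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. The letter $C$ denotes constants depending only on $\gamma,m,K,M,c$ and $\sum_h\beta(h)$. Every lemma in this section assumes (A1) and (A3).

### 3.2 Matrix Form

Let $\mathcal X=\{x:p_\infty(x)>0\}$. We treat Q-functions as columns, $\nu,\omega^\pi,\widehat\omega_k$ as rows, and $\tau^\pi,\widehat\tau_k$ as matrices, all indexed by $\mathcal X$. Let $\mathbf 1_x$ be the indicator column of $x$. Define a matrix $H_j$ and a column $\xi_j$ by
$$H_jf=\frac{f(X_j)-\gamma f(\pi,S_j')}{1-\gamma}\,\mathbf 1_{X_j},\qquad \xi_j=\frac{\delta_j(Q^\pi)}{1-\gamma}\,\mathbf 1_{X_j}.$$
Neither involves a nuisance estimator. Put $H=\mathbb EH_j$, and note that $\zeta_j=\omega^\pi\xi_j$.

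**Lemma 1.** *The set $\mathcal X$ supports $\nu$ and is closed under $P$. Each $x\in\mathcal X$ has $p_\infty(x)\ge(1-\gamma)/M$, so $|\mathcal X|\le M/(1-\gamma)$. Moreover,*
$$\tau^\pi H=I,\qquad \omega^\pi H=\nu,\qquad \mathbb E(\xi_j\mid O_1,\dots,O_{j-1})=0,$$
*and for every column $f$ and every $j\in F_k$,*
$$\mathcal D_j(Q^\pi+f)-Q^\pi=(I-\widehat\tau_kH_j)f+\widehat\tau_k\xi_j, \tag{4}$$
$$\psi_j(Q^\pi+f)-\eta^\pi=(\nu-\widehat\omega_kH_j)f+\widehat\omega_k\xi_j. \tag{5}$$

It follows that $H_j$, $\xi_j$, the nuisance functions and their estimators all have norm at most $C$. It also follows that the $p_\infty$-weighted norms in (A2) are equivalent to $\|\cdot\|$.

The next standard bound is our only use of mixing.

**Lemma 2.** *If $|g|\le1$ and $J\subseteq\{1,\dots,N\}$ is nonrandom, then $\operatorname{Var}\{\sum_{j\in J}g(O_j)\}\le C|J|$. In particular,*
$$\mathbb E\Big\|\sum_{j\in J}\xi_j\Big\|^2+\mathbb E\Big\|\sum_{j\in J}(H_j-H)\Big\|^2\le C|J|. \tag{6}$$

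### 3.3 Debias Iteration

If $H_j$ and $\xi_j$ in (4) were replaced by their means, each step would multiply the error by
$$B_k=I-\widehat\tau_kH=(\tau^\pi-\widehat\tau_k)H.$$
Averaging over tuples achieves this up to a parametric error.

**Lemma 3.** *We have $\widehat Q_k^{(m)}-Q^\pi=B_k^{m-1}(\widehat Q_k-Q^\pi)+u_k$, where $\mathbb E\|u_k\|^2\le C/N_k$.*

### 3.4 Expansion of the Value

Define
$$b_k=(\omega^\pi-\widehat\omega_k)HB_k^{m-1}(\widehat Q_k-Q^\pi),\qquad b=\sum_k\frac{N_k}Nb_k.$$
By submultiplicativity of the norm,
$$|b_k|\le C\,\|\widehat Q_k-Q^\pi\|\,\|\widehat\tau_k-\tau^\pi\|^{m-1}\,\|\widehat\omega_k-\omega^\pi\|. \tag{7}$$

**Lemma 4.** *Let $\epsilon_N^2=\sum_k\mathbb E(\|\widehat Q_k-Q^\pi\|^2+\|\widehat\omega_k-\omega^\pi\|^2)$. Then*
$$\widehat\eta_k-\eta^\pi=\frac1{N_k}\sum_{j\in F_k}\zeta_j+b_k+\rho_k,\qquad\text{where}\quad \mathbb E\sum_k\frac{N_k}N|\rho_k|\le C\Big(\frac{\epsilon_N}{\sqrt N}+\frac1N\Big).$$

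## 4 Robustness, Efficiency and Coverage

The theorems are numbered as in Shi et al. (2021). Theorem 3 is the main result.

**Theorem 1 (Robustness).** *Assume (A1) and (A3), and let $m\ge2$. Suppose that for each $k$, at least one of $\widehat Q_k,\widehat\tau_k,\widehat\omega_k$ has mean squared error tending to zero. Then $\widehat\eta\to\eta^\pi$ in probability.*

For $m=1$ the estimator is DRL and does not involve $\widehat\tau_k$. The same proof then gives double robustness.

**Theorem 2 (Efficiency).** *Assume (A1)–(A3). For every $m\ge1$,*
$$\sqrt N(\widehat\eta-\eta^\pi-b)\xrightarrow{d}\mathcal N(0,\sigma^2).$$
*The centering $\eta^\pi+b$ may be replaced by*

*(i) $\sum_k(N_k/N)\,\mathbb E(\widehat\eta_k\mid\widehat Q_k,\widehat\tau_k,\widehat\omega_k)$, if the nuisance estimators for each fold are learned outside that fold;*

*(ii) $\mathbb E\widehat\eta$, if $b-\mathbb Eb=o_p(N^{-1/2})$.*

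The condition in (ii) holds when the nuisance estimators are nonrandom. By (7) and Hölder's inequality, it also holds under (1) when the rates in (A2) hold in $L_{m+1}$.

**Theorem 3 (Coverage).** *Assume (A1)–(A3) and $\sigma>0$. If $\alpha_1+(m-1)\alpha_2+\alpha_3>1/2$, then $\sqrt N(\widehat\eta-\eta^\pi)\xrightarrow{d}\mathcal N(0,\sigma^2)$ and $\widehat\sigma\to\sigma$ in probability. Hence, as either $n$ or $T$ diverges,*
$$\mathbb P\Big(|\widehat\eta-\eta^\pi|\le z_{\alpha/2}\,\widehat\sigma/\sqrt N\Big)\to1-\alpha.$$

## 5 Discussion

### 5.1 Infinite State Spaces

Finiteness of $\mathcal X$ is a consequence of the original hypotheses, so no case is lost by using it. It would follow even from square integrability of $\tau^\pi$, because
$$\sum_{x\in\mathcal X}p_\infty(x)^2\tau^\pi(x,x)^2\ge(1-\gamma)^2|\mathcal X|.$$

Shi et al. remark that their method can also be run with continuous states. However, on any space the discounted visitation law started at $x_0$ has an atom of mass at least $1-\gamma$ at $x_0$, as Blier et al. (2021) emphasize. A density bounded by $M$ therefore still forces $p_\infty(\{x_0\})\ge(1-\gamma)/M$. A guarantee for continuously distributed states would need different hypotheses, and we do not claim one.

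### 5.2 Other Averaging Schemes

The proof uses only that $\mathcal J_k\subseteq F_k^{m-1}$ is chosen independently of the data and satisfies (3). It thus covers incomplete U-statistics that keep a fixed fraction of the tuples. It also covers $\mathcal J_k=F_k^{m-1}$. In that case $\widehat Q_k^{(m)}$ is obtained by applying the affine map $N_k^{-1}\sum_{j\in F_k}\mathcal D_j$ a total of $m-1$ times, at a cost linear in $m$.

## Appendix A: Proofs

We treat the folds and the sets $\mathcal J_k$ as fixed. If they are drawn at random, condition on them. The constants do not depend on the draw, and the bound of Lemma 4 survives averaging over it by Jensen's inequality.

### A.1 Proof of Lemma 1

The ratios in (2) are bounded, so their numerators vanish wherever $p_\infty$ does. The $t=0$ term of $\omega^\pi$ shows that $\mathcal X$ supports $\nu$. The $t=1$ term of $\tau^\pi$ shows that $\mathcal X$ supports $P(x_0,\cdot)$ for each $x_0\in\mathcal X$. Hence the procedure almost surely uses only pairs in $\mathcal X$.

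For $x\in\mathcal X$, the $t=0$ term of $\tau^\pi$ gives
$$M\ge\tau^\pi(x,x)\ge\frac{1-\gamma}{p_\infty(x)}.$$

Let $D=\operatorname{diag}(p_\infty)$. Conditioning on $X_j$ in the definition of $H_j$, and summing the series in (2), we obtain
$$H=(1-\gamma)^{-1}D(I-\gamma P),\qquad \tau^\pi=(1-\gamma)(I-\gamma P)^{-1}D^{-1}.$$
Thus $\tau^\pi H=I$ and $\omega^\pi H=\nu\tau^\pi H=\nu$.

The model assumptions and the independence of trajectories give
$$\mathbb E\{\delta_j(Q^\pi)\mid O_1,\dots,O_{j-1},X_j\}=(r+\gamma PQ^\pi-Q^\pi)(X_j)=0,$$
so the $\xi_j$ are martingale differences.

Finally, $(1-\gamma)^{-1}\delta_j(Q^\pi+f)\mathbf 1_{X_j}=\xi_j-H_jf$. Multiplying on the left by $\widehat\tau_k$ and by $\widehat\omega_k$ gives the correction terms in $\mathcal D_j$ and $\psi_j$, which proves (4) and (5). ∎

### A.2 Proof of Lemma 2

Terms from different trajectories are independent. Within a trajectory, two transitions at lag $h\ge2$ depend on segments separated by $h-1$ steps. By the definition of $\beta$, the corresponding terms have covariance at most $2\beta(h-1)$. At lags $0$ and $1$ the covariance is at most $1$. The variance is therefore at most $|J|\{3+4\sum_{h\ge1}\beta(h)\}$. Applying this to each entry of $\xi_j$ and $H_j$ gives (6). ∎

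### A.3 Proof of Lemma 3

The case $m=1$ is trivial, so let $q=m-1\ge1$. Drop the subscript $k$ from $B_k$ and the nuisance estimators. Write
$$e=\widehat Q-Q^\pi,\qquad L_j=I-\widehat\tau H_j=B-\widehat\tau(H_j-H).$$
By (4), for any columns $v$ and $w$,
$$\mathcal D_j(Q^\pi+v+w)-Q^\pi=Bv+\widehat\tau\{\xi_j-(H_j-H)v\}+L_jw.$$
Induction on $q$, taking $v=B^{q-1}e$, gives the telescoping identity
$$\mathcal D_{j_1}\cdots\mathcal D_{j_q}\widehat Q-Q^\pi-B^qe=\sum_{l=1}^qL_{j_1}\cdots L_{j_{l-1}}\widehat\tau\,\{\xi_{j_l}-(H_{j_l}-H)B^{q-l}e\}. \tag{8}$$
The vector $u_k$ is the average of (8) over $\mathcal J_k$.

In the $l$th term, fix every index except $j_l$. Then $j_l$ ranges over a nonrandom set $J\subseteq F_k$. The factors $L_{j_1}\cdots L_{j_{l-1}}\widehat\tau$ and $B^{q-l}e$ do not involve the index $j_l$, and their norms are at most $C$ almost surely. So, however these factors depend on the data, the sum over $j_l$ has norm at most
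$$C\Big\|\sum_{j\in J}\xi_j\Big\|+C\Big\|\sum_{j\in J}(H_j-H)\Big\|.$$
By (6), this has root mean square at most $C\sqrt{N_k}$.

There are $q$ choices of $l$ and at most $N_k^{q-1}$ choices of the fixed indices. Minkowski's inequality and (3) yield
$$(\mathbb E\|u_k\|^2)^{1/2}\le\frac{qN_k^{q-1}\cdot C\sqrt{N_k}}{cN_k^q}=\frac{qC}{c\sqrt{N_k}}.\qquad∎$$

### A.4 Proof of Lemma 4

Let $f_k=\widehat Q_k^{(m)}-Q^\pi$. Since $\|B_k\|\le C$, Lemma 3 gives
$$\mathbb E\|f_k\|^2\le C(\epsilon_N^2+N_k^{-1}). \tag{9}$$

Let $\bar\xi$ and $\bar H$ be the averages of $\xi_j$ and $H_j$ over $F_k$. Average (5) with $f=f_k$, and substitute $\nu=\omega^\pi H$:
$$\widehat\eta_k-\eta^\pi=\widehat\omega_k\bar\xi+(\omega^\pi-\widehat\omega_k)Hf_k-\widehat\omega_k(\bar H-H)f_k.$$
By Lemma 3, the right side equals $\omega^\pi\bar\xi+b_k+\rho_k$, where
$$\rho_k=(\widehat\omega_k-\omega^\pi)(\bar\xi-Hu_k)-\widehat\omega_k(\bar H-H)f_k.$$

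By (6) and Lemma 3, each of $\bar\xi$, $\bar H-H$ and $u_k$ has mean squared norm at most $C/N_k$. The Cauchy–Schwarz inequality and (9) then give
$$\mathbb E|\rho_k|\le C(\epsilon_NN_k^{-1/2}+N_k^{-1}).$$
Multiply by $N_k/N$, use $N_k\le N$, and sum over $k$. ∎

### A.5 Proof of Theorem 1

By (A3), $\epsilon_N$ is bounded. Lemmas 2 and 4 therefore give $\widehat\eta-\eta^\pi=b+O_p(N^{-1/2})$. For each $k$, all factors in (7) are bounded and one tends to zero in probability. Hence $b=o_p(1)$. ∎

### A.6 Proof of Theorem 2

Under (A2) we have $\epsilon_N\to0$, so Lemma 4 gives
$$\sqrt N(\widehat\eta-\eta^\pi-b)=N^{-1/2}\sum_{j=1}^N\zeta_j+o_p(1).$$
If $\sigma=0$, the sum vanishes almost surely. Otherwise we use the martingale central limit theorem (McLeish, 1974, Theorem 2.3):

> If $\{Y_{N,j}\}$ is a martingale difference array with $\max_j|Y_{N,j}|\to0$ in $L_2$ and $\sum_jY_{N,j}^2\to1$ in probability, then $\sum_jY_{N,j}\xrightarrow{d}\mathcal N(0,1)$.

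The $\zeta_j$ are bounded martingale differences by Lemma 1, and $N^{-1}\sum_j\zeta_j^2\to\sigma^2$ in probability by Lemma 2. Taking $Y_{N,j}=\zeta_j/(\sigma\sqrt N)$ proves the first claim.

In case (i), fold $k$ is independent of its nuisance estimators. Its $\zeta_j$ thus have conditional mean zero, and
$$\mathbb E(\widehat\eta_k\mid\widehat Q_k,\widehat\tau_k,\widehat\omega_k)=\eta^\pi+b_k+\mathbb E(\rho_k\mid\widehat Q_k,\widehat\tau_k,\widehat\omega_k).$$
In case (ii), $\mathbb E\widehat\eta=\eta^\pi+\mathbb Eb+\sum_k(N_k/N)\mathbb E\rho_k$. By Lemma 4, the new centering in each case differs from $\eta^\pi+b$ by $o_p(N^{-1/2})$. ∎

### A.7 Proof of Theorem 3

Part 1 removes the bias, and Part 2 treats the variance estimator.

**Part 1.** Apply (A2) and Markov's inequality to each factor in (7). This gives
$$b=O_p\big(N^{-\alpha_1-(m-1)\alpha_2-\alpha_3}\big)=o_p(N^{-1/2}).$$
Theorem 2 now yields $\sqrt N(\widehat\eta-\eta^\pi)\xrightarrow{d}\mathcal N(0,\sigma^2)$.

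**Part 2.** For $j\in F_k$, identity (5) gives
$$|\psi_j^{(m)}-\eta^\pi-\zeta_j|\le C(\|f_k\|+\|\widehat\omega_k-\omega^\pi\|).$$
Let $\widetilde\sigma$ be the sample standard deviation of the $\zeta_j$. We use the divisor $N$, since the divisor $N-1$ gives the same limits. The sample standard deviation is a seminorm that vanishes on constants and is at most the root mean square. Therefore, by (9),
$$\mathbb E(\widehat\sigma-\widetilde\sigma)^2\le\frac1N\sum_{j=1}^N\mathbb E(\psi_j^{(m)}-\eta^\pi-\zeta_j)^2\le C(\epsilon_N^2+N^{-1})\to0.$$
Lemma 2, applied to $\zeta_j$ and $\zeta_j^2$, shows that $\widetilde\sigma\to\sigma$ in probability. Hence $\widehat\sigma\to\sigma$ in probability, and Slutsky's theorem gives the stated coverage. ∎

## Appendix B: More on the Two Caveats

These examples are not used in the proofs above. Both have one state and one action, so $\nu=H_j=\tau^\pi=\omega^\pi=1$. The rewards are i.i.d. with mean zero, so $Q^\pi=\eta^\pi=0$. For $v_k\in[0,1]$, take
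$$\widehat Q_k=v_k,\qquad \widehat\tau_k=\widehat\omega_k=1-v_k.$$
Then $b_k=v_k^{m+1}$.

**The Unconditional Centering.** Let $K=2$, and let the rewards be uniform on $[-1,1]$. Let $v_k$ be the indicator that the first reward outside fold $k$ has absolute value at most $N^{-1/4}$. The nuisance estimators are learned outside their folds, and (A1)–(A3) hold with $\alpha_1=\alpha_2=\alpha_3=1/8$.

Since $\mathbb P(b\ne0)\to0$, Theorem 2 gives $\sqrt N\,\widehat\eta=O_p(1)$. On the other hand, $\mathbb Eb=N^{-1/4}$, so Lemma 4 gives $\mathbb E\widehat\eta=N^{-1/4}+o(N^{-1/2})$. Thus, for every $m$,
$$\sqrt N(\widehat\eta-\mathbb E\widehat\eta)\to-\infty\quad\text{in probability}.$$
Centering at $\mathbb E\widehat\eta$ therefore needs an additional condition, such as the one in Theorem 2(ii).

**Zero Variance.** Let all rewards be zero, and let $v_k=1/N$. Conditions (A1)–(A3) and (1) hold, but $\sigma=0$. By (4) and (5), every $\psi_j^{(m)}$ equals $N^{-(m+1)}$. The CI is this single point, and it never contains $\eta^\pi=0$.
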